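# Can the Queue Reveal That the Scheduler Is Learning? Bounded Relative Entropy for Contextual Queueing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual queueing bandits, a learner's expected queue length can approach an oracle's at the rate $\widetilde{\mathcal O}(t^{-1/2})$, and this exponent is optimal. We ask whether someone who watches the queue forever can tell the two apart. The known rate cannot decide this, because $t^{-1/2}$ just fails to be square summable. We give an anytime algorithm, MUTE, whose entire infinite record of arrivals and departures has relative entropy $\mathcal O(\sqrt K\log^2(eK))$ with respect to the oracle's, where $K$ is the number of servers. The bound holds under capacity slack, with no gap, margin, or covariance condition. Consequently, the two queue lengths can be coupled to be equal from some round on. MUTE also has $\mathcal O(t^{-1/2})$ queue length regret with no factor of $\log t$, and its regret is square summable. We prove that every algorithm has relative entropy $\Omega(\sqrt K)$ on some two-dimensional instance. With a continuum of servers, a single test on the queue lengths detects every learner almost surely.

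## 1 Introduction

A scheduler that does not know its service rates has to learn them from the jobs it serves. Queueing bandits measure the resulting congestion by *queue length regret*, the difference between the expected queue lengths of the learner and an informed oracle at a given round (Krishnasamy et al., 2021).

In contextual queueing bandits (CQB), service rates depend on job and server features through a logistic model. Bae, Kang, and Lee (2026) prove regret $\widetilde{\mathcal O}(t^{-1/4})$ for this model, and Bae and Lee (2026a) reach $\widetilde{\mathcal O}(t^{-1/2})$ at a known horizon. The WISE algorithm of Bae and Lee (2026b) attains the latter rate at all large times, under capacity slack and without a covariance lower bound. Their lower bounds show that the exponent cannot be improved.

These results compare one expectation at a time. An observer of the queue sees a whole trajectory and can add up small differences over many rounds. This raises a question that, to our knowledge, has not been asked: *does learning necessarily leave an unbounded amount of evidence in the queue?*

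The anytime rate of WISE lies exactly at the boundary of this question. Independent coins with biases $\delta_t\to0$ can be distinguished with certainty from fair coins if and only if $\sum_t\delta_t^2=\infty$ (Kakutani, 1948). The minimax rate $t^{-1/2}$ therefore suggests that a learner is always detectable on some instance. We show that this is false for finitely many servers and true for a continuum. Our contributions are the following.

- We propose MUTE (Mostly Uniform selection with Timed Elimination). Its infinite queue record has relative entropy $\mathcal O(\sqrt K\log^2(eK))$ with respect to the oracle's, uniformly over instances with given dimension, norm bound, arrival rate, and slack (Theorem 4). Hence the two queue lengths can be coupled to agree in all but finitely many rounds (Corollary 5).

- We improve the time dependence of the best anytime regret bound. MUTE has regret $\mathcal O(t^{-1/2})$ uniformly, and its regret is square summable and $o(t^{-1/2})$ on every instance (Theorem 6).

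- We prove a lower bound of $\Omega(\sqrt K)$ on the relative entropy, already in dimension two (Theorem 7). The minimax value is thus $\widetilde\Theta(\sqrt K)$, although the regret bound of WISE does not depend on $K$ at all.

- We show that every learner is detected with certainty when the servers form a circle (Theorem 8). We also show that WISE admits no uniform bound on relative entropy, even with two servers (Proposition 9).

The upper bound rests on two ideas. First, Hardy's inequality turns an $\mathcal O(1/t)$ bound on the mean *squared* service loss into square summability of the *mean* loss. The algorithm is designed to meet the first bound without logarithms. Second, a short busy period says little about the contexts inside it, so the observer's evidence is governed by the mean loss.

## 2 Problem Setting

### 2.1 Queueing System and Queue Record

We use the model of Bae and Lee (2026b). The queue starts empty and holds $Q(t)$ jobs at the start of round $t$. If $Q(t)>0$, the scheduler attempts one waiting job, with context $x_t\in\mathcal X$, on one server $k_t\in[K]$. The job leaves, and $D(t)=1$, with probability $p(x_t,k_t)$, where
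$$p(x,k)=\mu(\langle\phi(x,k),\theta^*\rangle),\qquad \mu(z)=(1+e^{-z})^{-1}.$$
The feature map $\phi$ is known and $\theta^*\in\mathbb R^d$ is not. Empty rounds have $D(t)=0$ and give no service feedback. After service, a job with context $X_t$ arrives if $A(t)=1$, so $Q(t+1)=Q(t)+A(t)-D(t)$. The variables $A(t)\sim\mathrm{Bern}(\lambda)$, $\lambda\in(0,1)$, and $X_t\sim\mathcal D$ are independent of each other and of everything before them.

Write $p^*(x)=\max_kp(x,k)$ and $\Delta(x,k)=p^*(x)-p(x,k)$. The oracle serves a job with the largest $p^*$ in its own queue on a best server. Its queue length is $Q^*(t)$, and the regret is $R_t=\mathbb E[Q(t)-Q^*(t)]$. The departure rate gap $g_t$ is the largest $p^*$ in the learner's queue minus $p(x_t,k_t)$, with $g_t=0$ on empty rounds.

The *queue record* is the infinite sequence $Y_t=(Q(t),A(t),D(t))$, $t\ge1$. Let $P^\pi$ and $P^*$ be its laws under an algorithm $\pi$ and under the oracle. Let $P_Q^\pi$ and $P_Q^*$ be the laws of the queue lengths alone. By data processing,
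$$D_{\rm KL}(P_Q^\pi\|P_Q^*)\le D_{\rm KL}(P^\pi\|P^*).$$
We bound the right side from above and the left side from below.

### 2.2 Assumptions

Our assumptions are the ones used for WISE.

**Assumption 1.** All features satisfy $\|\phi(x,k)\|_2\le1$, and $\|\theta^*\|_2\le S$ for a known $S$.

Set $\kappa=1/\dot\mu(S)\ge4$. Every average $q$ of service probabilities satisfies $q(1-q)\ge1/\kappa$.

**Assumption 2 (Capacity slack).** $\epsilon:=1-\lambda\mathbb E_{X\sim\mathcal D}[1/p^*(X)]>0$.

**Remark 3 (What the observer knows).** The observer may know $\theta^*$, $\mathcal D$, and the algorithm. The record does not contain the contexts or the scheduling decisions. With visible server choices the question would be trivial, since one suboptimal choice identifies the learner.

Throughout, $C$ and $1/c$ denote positive quantities bounded by polynomials in $d,\kappa,1/\lambda,1/\epsilon$. The constants $C_0,c_0>0$ are absolute. All four may change between occurrences. We set
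$$B=\sqrt K\log(eK).$$

## 3 Challenges and Main Ideas

This section is an overview. The proofs are in Appendices B–D.

### 3.1 Why Worst-Case Regret Is Not Enough

With a single context, the relative entropy is at least $\frac12\sum_t(\mathbb Eg_t)^2$ (Lemma 17). Inserting the minimax value of $\mathbb Eg_t$ at each $t$ gives a divergent series. We must therefore use the fact that one instance cannot be hard at all times.

Stopping exploration does not help. Consider two servers with unrelated rates. If a learner abandons the slower one forever with positive probability, it also does so with positive probability when that server is the faster one.

### 3.2 Square Summability from Hardy's Inequality

Suppose the mean squared gap of the chosen server is at most $1/t$. Consider suboptimal servers with gap about $\delta$, available on a set of contexts of mass $q$. They contribute at most $\min\{q\delta,1/(t\delta)\}$ to the mean gap. The squares of these numbers sum to $\mathcal O(q)$, whatever $\delta$ is. Hardy's inequality combines the different scales $\delta$ (Lemma 12). Each context has gaps at fewer than $K$ scales, so the total is $\mathcal O(K)$.

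A factor $\log t$ in the mean squared gap would ruin this calculation. We therefore cannot use a confidence radius that grows with $t$.

To reduce $K$ to about $\sqrt K$, we usually choose uniformly among the surviving servers. A scale then counts only in proportion to its share of the survivors, and these shares sum to $\mathcal O(\log K)$. An informative design is used with a small probability $\gamma$. Learning slows by a factor $1/\gamma$, and the total becomes $(\log K+\gamma^2K)/\gamma$, up to a logarithm.

### 3.3 Hidden Contexts within a Busy Period

Departure times carry information about the waiting jobs. If the observer could identify the few jobs that are served badly, the evidence per round could be of order $1/t$.

Over $\ell$ busy rounds, however, the oracle's likelihood changes by only a constant factor when each $p^*(X_i)$ moves by $1/(\kappa\ell)$. In effect, the observer can sort contexts into only $\mathcal O(\ell)$ fixed cells. We prove square summability on each cell, and the exponential tail of $\ell$ pays for their number. Rare large errors need a separate estimate (Lemma 16).

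## 4 Algorithm

Epoch $m\ge0$ has $n_m=2^{m+2}$ rounds and starts at round $n_m-3$. Its rounds satisfy $n_m/4\le t<2n_m$. Jobs arriving in its first quarter are its *training jobs*.

MUTE runs copies $M=0,1,2,\ldots$ of an elimination rule, and copy $M$ expires after epoch $M$. In epoch $m\le M$, it has an active set $\mathcal A_{M,m}(x)\subseteq[K]$ for each context $x$. Let $\rho_{M,m}(x)$ be a distribution on this set satisfying
$$\phi(x,k)\phi(x,k)^\top\preceq d\,\mathbb E_{k'\sim\rho_{M,m}(x)}[\phi(x,k')\phi(x,k')^\top]\quad\text{for all }k\in\mathcal A_{M,m}(x).\tag{1}$$
One exists by the theorem of Kiefer and Wolfowitz (1960), and we take the one of least Euclidean norm. Set
$$\gamma=K^{-1/2},\qquad\beta_j=\kappa\sqrt{d+2\log K+16j}+\sqrt\kappa S.$$

**Algorithm 1: MUTE.** The input is $d,K,S,\phi$. Initially $\mathcal A_{M,0}\equiv[K]$ and $s_0\equiv1/2$. A job with context $x$ arriving in epoch $m$ receives the permanent score $s_m(x)$.

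*In each nonempty round:*

1. If the round is in the last quarter of its epoch and some training job of that epoch has never been attempted, select the earliest such job. Otherwise select the job with the highest score, breaking ties by arrival. Let $x$ be its context and $m$ its arrival epoch.
2. Draw $j\ge0$ with probability $2^{-j-1}$ and set $M=m+j$.
3. With probability $\gamma$, draw the server from $\rho_{M,m}(x)$, and call the attempt a *probe* of copy $M$. Otherwise draw it uniformly from $\mathcal A_{M,m}(x)$.

*At the end of epoch $m$, for each $M=m+j$ with $j\ge1$:*

4. Collect the features $\psi_i$ and outcomes $o_i$ of the first attempts of this epoch's training jobs that were probes of copy $M$. Compute
$$V=\kappa I+\sum_i\psi_i\psi_i^\top,\qquad\widehat\theta=\operatorname*{arg\,min}_{\|\theta\|_2\le S}\Big\{\sum_i\big[\log(1+e^{\langle\psi_i,\theta\rangle})-o_i\langle\psi_i,\theta\rangle\big]+\tfrac12\|\theta\|_2^2\Big\}.\tag{2}$$
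5. Put $\widehat p(x,k)=\mu(\langle\phi(x,k),\widehat\theta\rangle)$. With maxima over $\mathcal A_{M,m}(x)$, set $w_{M,m}(x)=\max_k\|\phi(x,k)\|_{V^{-1}}$ and
$$\mathcal A_{M,m+1}(x)=\{k\in\mathcal A_{M,m}(x):\widehat p(x,k)\ge\max_{k'}\widehat p(x,k')-3\beta_jw_{M,m}(x)\}.$$
6. If $j=1$, set $s_{m+1}(x)=\max_{k\in\mathcal A_{M,m}(x)}\widehat p(x,k)$.

**Timed elimination.** The radius $\beta_j$ depends on the number of epochs the copy has left. A copy close to expiry gets most of the traffic and eliminates aggressively, since its mistakes will soon be discarded. A copy far from expiry is cautious and rarely used. A copy with no data eliminates nothing, so only finitely many need to be stored.

**Training jobs.** Step 1 guarantees that every training job is attempted within its epoch. The training sample therefore does not depend on the order of service.

## 5 Main Results

### 5.1 Upper Bounds

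**Theorem 4.** Under Assumptions 1 and 2, MUTE satisfies
$$D_{\rm KL}(P^\pi\|P^*)\le C\sqrt K\log^2(eK).$$

*Proof sketch.* The relative entropy is at most $\kappa$ times the expected sum of squared differences between two forecasts of $D(t)$, one under each law. We condition on the start of the current busy period and bound this difference through the errors in server choice and job order (Lemmas 15 and 16). The averages of these errors over fixed cells are square summable (Lemma 13). Very long busy periods have summable probability (Lemma 14). Appendix B gives the full proof.

**Corollary 5.** Under the same assumptions, MUTE has the following properties.

(i) Every event with $P^*$-probability at most $\delta<1$ has $P^\pi$-probability at most $C\sqrt K\log^2(eK)/\log(1/\delta)$. In particular, every almost sure property of the oracle's record holds for MUTE.

(ii) There is a coupling of the two records under which, almost surely, they agree at all sufficiently large $t$. In particular, $Q(t)=Q^*(t)$ eventually.

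Part (ii) is a statement about the two laws. Its coupling is not the one that shares all arrivals and service variables.

**Theorem 6.** Under Assumptions 1 and 2, with $R_t^+=\max\{R_t,0\}$, MUTE satisfies
$$R_t\le C\sqrt{B/t}\quad\text{for all }t\ge B^3,\qquad\sum_{t\ge B^3}(R_t^+)^2\le C\sqrt K\log^2(eK).$$
Moreover, $\sqrt t\,R_t^+\to0$ on every instance.

For fixed model parameters, the bound for WISE is $\mathcal O(t^{-1/2}\log^{5/2}t)$. Theorem 6 removes the logarithms at the price of a dependence on $K$. It is consistent with the known lower bounds, whose instances change with $t$. We have not optimized the polynomial $C$.

### 5.2 Lower Bounds

Our first construction places servers at $K-1$ geometric scales. To keep the relative entropy below $H$ when the server at some scale is best, the learner must test that scale early. Each test contributes order $1/H$ on an instance where none of these servers is best. This forces $H\gtrsim K/H$.

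**Theorem 7.** For each $K\ge2$, there is a family of $K$ instances with one context, $K$ servers, $d=2$, $S=2$, $\lambda=1/4$, and $\epsilon\ge1/2$, such that every algorithm has
$$D_{\rm KL}(P_Q^\pi\|P_Q^*)\ge c_0\sqrt K$$
on at least one of them.

Theorems 4 and 7 determine the dependence on $K$ up to a factor $\log^2(eK)$. With a continuum of servers, even absolute continuity fails.

**Theorem 8.** Let there be one context, and index the servers by angles $k$, with $\phi(k)=(\cos k,\sin k)$. Let $\lambda=1/4$ and $\theta^*=\phi(\alpha)$, so that $P_Q^*$ does not depend on $\alpha$. There is an event $\mathcal E$ with $P_Q^*(\mathcal E)=0$ such that every algorithm has $P_Q^\pi(\mathcal E)=1$ for almost every $\alpha$.

Finally, Theorem 4 could not have been proved for WISE.

**Proposition 9.** For WISE, $D_{\rm KL}(P_Q^\pi\|P_Q^*)$ is unbounded over the instances with one context, $d=K=2$, $S=1$, $\lambda=1/4$, and $\epsilon\ge1/2$.

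## A Additional Related Work

**Queueing systems and learning.** Cumulative queue length regret can be bounded when exploration is free and the gaps are fixed. Stahlbuhk et al. (2021) probe servers while the queue is empty, and Krishnasamy et al. (2018) show that a single server learns the order of finitely many classes without forced exploration. Here exploration uses real jobs, and gaps may accumulate at zero. Our use of first attempts as an i.i.d. sample, and of service requirements drawn in advance, follows Choi, Bae, and Lee (2026).

**Detection and covertness.** Harris and Keane (1997) study absolute continuity when a biased coin is used at hidden renewal times. Square-root limits on undetectable activity appear in communication (Bash et al., 2013) and in queues (Jiang et al., 2021). Chang and Bloch (2023) and Vurankaya et al. (2025) identify a best arm while staying close to a prescribed reference behavior. Our reference is the optimal policy of the unknown instance, which is itself the thing to be learned.

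**Elimination algorithms.** Phased elimination with optimal designs is standard (Lattimore and Szepesvári, 2020). Ruan et al. (2021) use it with stochastic contexts, and Liu et al. (2024) prove last-iterate bounds with logarithmic factors. Confidence levels that relax as a known horizon approaches go back at least to Auer and Ortner (2010), and they give log-free cumulative regret in arXiv:2612.23457. MUTE interleaves such rules for all horizons at once.

**Sums of squared regrets.** For linear bandits with $K$ fixed actions, the argument of Russo and Van Roy (2016) bounds the expected sum of squared *posterior mean* regrets by $(d/2)\log K$. Our observer knows the instance, so regret is squared before any averaging over instances. The proof of Theorem 7 shows that this changes $\log K$ to at least $\sqrt K$. Its uninformative server resembles the uninformative price of Broder and Rusmevichientong (2012). The circle in Theorem 8 is the classical hard action set of Rusmevichientong and Tsitsiklis (2010).

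## B Proofs of Theorem 4, Corollary 5, and Theorem 6

We give each job its own sequence of independent uniform variables. These generate the random choices and outcomes of its successive attempts. Each variable is used at most once, so this construction has the correct law. Let $\mathcal H_i$ be generated by the arrival indicators, contexts, and these sequences for all rounds before $i$.

The *rule* of epoch $m$ consists of its active sets and $s_m$. The training data of epoch $m$ depend only on this rule and on the variables of the training rounds. By induction, the rule of epoch $m+1$ is $\mathcal H_i$-measurable for every $i$ after the first quarter of epoch $m$.

For a random function $u$ on $\mathcal X$ or $\mathcal X^2$, let $\|u\|$ be its $L^2$ norm under $\mathcal D$ or $\mathcal D^2=\mathcal D\otimes\mathcal D$. Put $[\![u]\!]=(\mathbb E\|u\|^8)^{1/8}$.

### B.1 Estimation and Elimination

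Let $\xi_{M,m}=\|\widehat\theta-\theta^*\|_V$ for the estimate (2) of copy $M$ in epoch $m$.

**Lemma 10.** For $M=m+j$ with $j\ge1$:

(i) $[\![w_{M,m}]\!]^2\le16d^22^j/(\lambda\gamma n_m)$.

(ii) $\mathbb P(\xi_{M,m}>\beta_j)\le K^{-2}e^{-16j}$, and $[\![(\xi_{M,m}-\beta_j)_+w_{M,m}]\!]\le2\kappa e^{-2j}[\![w_{M,m}]\!]$.

*Proof.* Condition on the rule of epoch $m$ and let $N=n_m/4$. Set $\psi_i=0$ if training round $i$ supplies no sample to copy $M$. Then $\psi_1,\ldots,\psi_N$ are i.i.d., with
$$\Sigma:=\mathbb E[\psi_i\psi_i^\top]=\lambda\gamma2^{-j-1}\,\mathbb E_{X\sim\mathcal D,\,k\sim\rho_{M,m}(X)}[\phi(X,k)\phi(X,k)^\top].$$
By (1), $\|w_{M,m}\|^2\le d2^{j+1}\operatorname{tr}(\Sigma V^{-1})/(\lambda\gamma)$.

Draw four more independent samples and add their outer products to $V$. The resulting matrix satisfies $V_+\preceq V+4I\preceq2V$. The numbers $\|\psi_i\|^2_{V_+^{-1}}$, $i\le N+4$, are exchangeable and sum to at most $d$. Therefore
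$$\mathbb E\big[\operatorname{tr}(\Sigma V^{-1})^4\big]=\mathbb E\prod_{i=N+1}^{N+4}\|\psi_i\|_{V^{-1}}^2\le16\,\mathbb E\prod_{i=N+1}^{N+4}\|\psi_i\|^2_{V_+^{-1}}\le\frac{16d^4}{N^4}.$$
This proves (i).

For (ii), condition also on the $\psi_i$, which fixes $w_{M,m}$. Let $G=V^{-1/2}\sum_i(o_i-\mu(\langle\psi_i,\theta^*\rangle))\psi_i$. Hoeffding's lemma gives $\mathbb Ee^{\langle z,G\rangle}\le e^{\|z\|_2^2/8}$. Averaging over $z\sim\mathcal N(0,2I)$ gives $\mathbb Ee^{\|G\|_2^2}\le2^{d/2}\le e^d$. By Lemma 18 and Markov's inequality,
$$\mathbb P(\xi_{M,m}>\beta_j+\kappa y)\le K^{-2}e^{-16j-y^2}\qquad(y\ge0).$$
Integration gives $\mathbb E(\xi_{M,m}-\beta_j)_+^8\le24\kappa^8e^{-16j}$ under this conditioning, which proves (ii). ∎

Let $u_{M,m}(x)$ and $\underline u_{M,m}(x)$ be the largest and smallest values of $\Delta(x,k)$ over $k\in\mathcal A_{M,m}(x)$.

**Lemma 11.**

(i) For all $m,j\ge0$, we have $[\![u_{m+j,m}]\!]^2\le CB(1+j)2^j/n_m$ and $[\![s_m-p^*]\!]^2\le CB/n_m$.

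(ii) For each $M$ there is an event $\mathcal E_M$ with $\mathbb P(\mathcal E_M^c)\le K^{-2}$ on which, for all $m\le M$ and all $x$, every server with $\Delta(x,k)\le u_{M,m}(x)/5$ belongs to $\mathcal A_{M,m}(x)$.

*Proof.* Consider one update, with error $\xi$, radius $\beta$, and width $w$. On the active set, $|\widehat p-p|\le\xi w$. Hence each survivor is at most $(2\xi+3\beta)w$ slower than the best previously active server. If that server is eliminated, the maximizer of $\widehat p$ survives and is at most $(2\xi-3\beta)w$ slower than it. Thus
$$\underline u_{M,m+1}\le\underline u_{M,m}+2(\xi-\beta)_+w,\qquad u_{M,m+1}\le\underline u_{M,m}+5\beta w+2(\xi-\beta)_+w.$$
Since $\underline u_{M,0}=0$, for $M=m+j$ and $m\ge1$ we obtain
$$u_{M,m}\le5\beta_{j+1}w_{M,m-1}+2\sum_{i=1}^m(\xi_{M,m-i}-\beta_{j+i})_+w_{M,m-i}.\tag{3}$$
By Lemma 10, the norm $[\![\cdot]\!]$ of the right side is at most
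$$4d\sqrt{\frac{2^j}{\lambda\gamma n_m}}\Big(10\beta_{j+1}+4\kappa\sum_{i\ge1}2^ie^{-2i}\Big).$$
Also, $|s_m-p^*|\le\underline u_{m,m-1}+\xi_{m,m-1}w_{m,m-1}$, which is at most the right side of (3) with $j=0$. The case $m=0$ is trivial, so (i) follows.

For (ii), let $\mathcal E_M=\{\xi_{M,m}\le\beta_{M-m}\text{ for all }m<M\}$. Lemma 10(ii) bounds the probability of its complement. On $\mathcal E_M$, we have $\underline u_{M,m}=0$ throughout. A server eliminated in an update has gap greater than $\beta w$, while all survivors of that update have gap at most $5\beta w$. Since active sets only shrink, the claim follows. ∎

### B.2 Square Summability

Say that a number has *scale* $i\ge0$ if it lies in $(5^{-i-1},5^{-i}]$. For deterministic weight functions $a_i$ with values in $[0,1]$, define
$$\mathcal T_a[u](z)=\sum_{i\ge0}a_i(z)5^{-i}\mathbf 1\{5^{-i-1}<u(z)\}.$$

**Lemma 12.** Let $\nu$ be $\mathcal D$ or $\mathcal D^2$. Suppose that $\sum_ia_i\le H$ everywhere, and that the random functions $u_m\ge0$ satisfy $[\![u_m]\!]^2\le b/n_m$. Then, for each fixed measurable set $\mathcal U$,
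$$\sum_mn_m\Big(\mathbb E\Big(\int_{\mathcal U}\mathcal T_a[u_m]\,d\nu\Big)^4\Big)^{1/2}\le864\,bH\nu(\mathcal U).$$

*Proof.* On $\mathcal U\times\{0,1,\ldots\}$, take the measure $\sigma(dz,i)=25^{-i}a_i(z)\nu(dz)$ and the function $h(z,i)=5^i$. Then $\int h^2d\sigma\le H\nu(\mathcal U)$. Let $h^\downarrow$ be the decreasing rearrangement of $h$, and let $F(y)=\int_0^yh^\downarrow$.

Summing a geometric series shows that $\mathcal J=\{(z,i):5^{-i-1}<u_m(z)\}$ has $\sigma(\mathcal J)\le27\|u_m\|^2$. Hence
$$\int_{\mathcal U}\mathcal T_a[u_m]\,d\nu=\int_{\mathcal J}h\,d\sigma\le F(27\|u_m\|^2).$$
Put $y_m=27b/n_m$. Concavity gives $F(y)\le(1+y/y_m)F(y_m)$, so this random variable has $L^4$ norm at most $2F(y_m)$. The intervals $[y_m,2y_m)$ are disjoint and $F$ is nondecreasing. The sum in the lemma is therefore at most
$$108b\sum_m\frac{F(y_m)^2}{y_m}\le216b\int_0^\infty\frac{F(y)^2}{y^2}\,dy\le864b\int h^2d\sigma,$$
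where the last step is Hardy's inequality (Lemma 19). ∎

Averaged over Steps 2 and 3, each attempt on a job that arrived in epoch $m$ with context $x$ succeeds with the same probability $r_m(x)$. Let $\overline\Delta_m=p^*-r_m$. For $m\ge1$, let $v_m=|s_{m-1}-p^*|+|s_m-p^*|$ and define
$$h_m(x,y)=|p^*(x)-p^*(y)|\,\mathbf 1\{|p^*(x)-p^*(y)|\le v_m(x)+v_m(y)\},$$
$$f_m(x,y)=\overline\Delta_{m-1}(x)+\overline\Delta_m(x)+h_m(x,y).$$
The function $h_m$ bounds the loss from ranking two jobs incorrectly. Thus $f_m$ covers both kinds of error for jobs from epochs $m-1$ and $m$.

**Lemma 13.**

(i) $[\![\overline\Delta_m]\!]^2\le CB/n_m$ and $[\![f_m]\!]^2\le CB/n_m$.

(ii) For each fixed rectangle $\mathcal U=\mathcal U_1\times\mathcal U_2$,
$$\sum_{m\ge1}n_m\mathbb E\Big(\int_{\mathcal U}f_m\,d\mathcal D^2\Big)^2\le CB\log(eK)\,\mathcal D^2(\mathcal U).$$

*Proof.* Part (i) follows from Lemma 11(i), since $\overline\Delta_m\le\sum_j2^{-j-1}u_{m+j,m}$ and $h_m(x,y)\le v_m(x)+v_m(y)$.

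For (ii), let $N_i(x)\in[1,K]$ count the servers with $\Delta(x,k)\le5^{-i}$. Define
$$a_i=1-N_{i+2}/N_i,\qquad a_i'=\mathbf 1\{N_i>N_{i+1}\}.$$
Then $\sum_ia_i\le\sum_i\log(N_i/N_{i+2})\le2\log K$ and $\sum_ia_i'\le K$. Since $u_{M,m}(x)$ is the gap of some server, $u_{M,m}\le\mathcal T_{a'}[u_{M,m}]$.

Suppose $\mathcal E_M$ holds and $\mathcal A_{M,m}(x)$ contains $y\ge1$ servers whose gaps have scale $i$. Then $u_{M,m}(x)>5^{-i-1}$. By Lemma 11(ii), the set also contains all $N_{i+2}$ servers with gap at most $5^{-i-2}$. The share of scale $i$ is thus at most $y/(y+N_{i+2})\le a_i$. Consequently, a uniform active server has mean gap at most $\mathcal T_a[u_{M,m}]$ on $\mathcal E_M$. This gives
$$\overline\Delta_m\le\sum_{j\ge0}2^{-j-1}\Big(\mathcal T_a[u_{m+j,m}]+(\gamma+\mathbf 1_{\mathcal E_{m+j}^c})\mathcal T_{a'}[u_{m+j,m}]\Big).$$

The factor $\gamma+\mathbf 1_{\mathcal E^c_{m+j}}$ has $L^4$ norm at most $2\gamma$. Apply Hölder's inequality and Lemma 12 for each $j$, and then Minkowski's inequality over $j$:
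$$\Big(\sum_mn_m\mathbb E\Big(\int_{\mathcal U_1}\overline\Delta_m\,d\mathcal D\Big)^2\Big)^{1/2}\le\sum_{j\ge0}2^{-j}\sqrt{CB(1+j)2^j\mathcal D(\mathcal U_1)}\,\big(\sqrt{2\log K}+2\gamma\sqrt K\big).$$
The series converges and $\gamma\sqrt K=1$. Squaring and multiplying by $\mathcal D(\mathcal U_2)^2\le\mathcal D(\mathcal U_2)$ handles the first two terms of $f_m$.

For the third term, let $a_i''(x,y)$ indicate that $|p^*(x)-p^*(y)|$ has scale $i$. Then $h_m\le\mathcal T_{a''}[h_m]$, and Lemma 12 applies with $H=1$. ∎

### B.3 Busy Periods

Call epoch $m$ *stable* if $\lambda\int r_m^{-1}d\mathcal D\le1-\epsilon/2$. Let $L_t=t-\max\{i\le t:Q(i)=0\}$. For $t$ in epoch $m\ge1$, let $\mathcal G_t$ be the event that epochs $m-1$ and $m$ are stable and $L_t\le n_m/8$. In epoch $0$, let $\mathcal G_t$ be empty.

Let $Z_i$ be the number of attempts needed by the job arriving in round $i$, with $Z_i=0$ if there is none. Every nonempty round uses one attempt, so
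$$L_t=\ell\ge1\quad\Longrightarrow\quad\sum_{i=t-\ell}^{t-1}(Z_i-1)\ge0.\tag{4}$$
Given $\mathcal H_i$ and $X_i$, the variable $Z_i$ is stochastically dominated by a geometric variable with mean $\kappa$. For $0<\vartheta\le1/(2\kappa)$, a second-order expansion therefore bounds the conditional mean of $e^{\vartheta(Z_i-1)}$ by $1+\vartheta\mathbb E[Z_i-1\mid\mathcal H_i,X_i]+C\vartheta^2$. Take $\vartheta=c$ small enough and put $c_1=\vartheta\epsilon/4$. Then
$$\mathbb E[e^{\vartheta(Z_i-1)}\mid\mathcal H_i,X_i]\le2\ \text{ always},\qquad\mathbb E[e^{\vartheta(Z_i-1)}\mid\mathcal H_i]\le e^{-c_1}\ \text{ in stable epochs}.\tag{5}$$
Both bounds hold for the oracle in every round.

**Lemma 14.** $\mathbb P(\mathcal G_t^c)\le CB^2/t^2$.

*Proof.* We may assume that $t$ is in an epoch $m\ge1$. We have $1/r_{m'}-1/p^*\le\kappa^2\overline\Delta_{m'}$. By Lemma 13(i) and Markov's inequality for the fourth moment, epoch $m'$ is unstable with probability at most $CB^2/n_{m'}^2$.

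Let $\delta=c_1/64$, and let $\mathcal S$ be the event that all epochs meeting $[\delta t,t]$ are stable. These include $m-1$ and $m$, and they all have $n_{m'}>\delta t/2$. Hence $\mathbb P(\mathcal S^c)\le CB^2/t^2$.

For $\ell>n_m/8>t/16$, apply the first bound in (5) before round $\delta t$ and the second from then on. Stability of the epoch containing $i$ is $\mathcal H_i$-measurable, so (4) gives
$$\mathbb P(L_t=\ell,\mathcal S)\le e^{2\delta t-c_1\ell}\le e^{-c_1\ell/2}.$$
The sum over these $\ell$ is at most $C/t^2$. ∎

### B.4 Comparing the Two Forecasts

Fix $t$ in epoch $m\ge1$ and $1\le\ell\le n_m/8$, and put $t_1=t-\ell$. Round $t_1$ lies in epoch $m$ or in the last quarter of epoch $m-1$. Thus $\mathcal H_{t_1}$ determines the rules of both epochs. Throughout this subsection, condition on a realization of $\mathcal H_{t_1}$ in which $Q(t_1)=0$ and both epochs are stable.

A job can override the scores in Step 1 only after waiting for half an epoch, which is longer than $\ell$. Hence MUTE serves by score throughout $(t_1,t]$. We compare it with an oracle that is also empty at $t_1$.

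Let $\omega$ range over the feasible patterns $(A(i),D(i))_{t_1\le i<t}$ with $L_t=\ell$. Write $\mathbb E_X$ for expectation over the i.i.d. contexts $X_{t_1},\ldots,X_t$. Given $\omega$ and the contexts, the job served by each policy in each round $i\in(t_1,t]$ is determined. Let $q_i$ and $q_i^*$ be the corresponding success probabilities. The probability of $\omega$ under MUTE, given the contexts, is
$$\Lambda_\omega=\varpi_\omega\prod_{t_1<i<t}q_i^{D(i)}(1-q_i)^{1-D(i)},$$
where $\varpi_\omega$ is the probability of the arrival pattern. Define $\Lambda^*_\omega$ in the same way from $q_i^*$. Finally, put
$$\eta=\sum_{i\ne i'}f_m(X_i,X_{i'}),\qquad\zeta=\kappa\ell^2\eta.$$
The sum is over $i,i'\in[t_1,t]$ and has at most $2\ell^2$ terms.

**Lemma 15.**

(i) The largest $p^*$ in MUTE's queue exceeds $q_i$ by at most $\eta$. Moreover, $|q_i-q_i^*|\le\ell\eta$ and $|\log(\Lambda_\omega/\Lambda^*_\omega)|\le\zeta$.

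(ii) Moving every $p^*(X_i)$ by at most $1/(\kappa\ell)$ changes $\Lambda_\omega^*$ by a factor of at most $e$.

(iii) For $i\ne i'$ and every measurable $F\ge0$,
$$\sum_\omega\mathbb E_X[(\Lambda_\omega+\Lambda_\omega^*)F(X_i,X_{i'})]\le Ce^{-c\ell}\int F\,d\mathcal D^2.$$

*Proof.* Let $\eta_0=\max_{i\ne i'}h_m(X_i,X_{i'})$. If MUTE selects $x$ while $y$ waits, then $p^*(y)-p^*(x)\le v_m(x)+v_m(y)$. Hence $p^*(y)-p^*(x)\le\eta_0$. Adding the loss from the server choice gives the first claim.

Along $\omega$, the two queues have equal lengths. Compare their sorted lists of $p^*$ values in the maximum norm, recalling that sorting is 1-Lipschitz in this norm. Inserting a common arrival does not increase the distance, and neither does deleting the top entry of both lists. MUTE deletes an entry within $\eta_0$ of its top, which adds at most $\eta_0$. The distance is therefore at most $(\ell-1)\eta_0$, so $|q_i-q_i^*|\le\ell\eta$. Both $\log q$ and $\log(1-q)$ are $\kappa$-Lipschitz on the range of service probabilities. This proves (i).

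For (ii), the same comparison between two oracle queues keeps their sorted lists within $1/(\kappa\ell)$.

For (iii), $\sum_\omega\Lambda_\omega$ is the conditional probability that $L_t=\ell$. Given $X_i$ and $X_{i'}$, the variables $Z_{t_1},\ldots,Z_{t-1}$ are independent. By (4) and (5), the probability given these two contexts is at most $4e^{-c_1(\ell-2)}$. The same holds for the oracle. ∎

Let $P_\omega=\mathbb E_X\Lambda_\omega$ and $P^*_\omega=\mathbb E_X\Lambda^*_\omega$. The two forecasts of $D(t)$ given $\omega$ are
$$\widehat q_\omega=\mathbb E_X[\Lambda_\omega q_t]/P_\omega,\qquad\widehat q^{\,*}_\omega=\mathbb E_X[\Lambda^*_\omega q^*_t]/P^*_\omega.$$
Partition $\mathcal X$ into at most $\lceil\kappa\ell\rceil$ *cells* according to $\lfloor\kappa\ell\,p^*(x)\rfloor$. Let $\overline f_{m,\ell}$ be the conditional expectation of $f_m$ under $\mathcal D^2$, given the cells of both arguments. The cells do not depend on $m$.

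**Lemma 16.**
$$\sum_\omega P_\omega(\widehat q_\omega-\widehat q^{\,*}_\omega)^2\le Ce^{-c\ell}\Big(\|\overline f_{m,\ell}\|^2+\min\{1,\|f_m\|^2,\kappa^\ell\|f_m\|^4\}\Big).$$

*Proof.* We drop the subscript $\omega$. The definitions of the forecasts give
$$P(\widehat q-\widehat q^{\,*})=\mathbb E_X[\Lambda(q_t-q_t^*)]+\mathbb E_X[(\Lambda-\Lambda^*)(q_t^*-\widehat q^{\,*})],$$
$$P^*(\widehat q-\widehat q^{\,*})=\mathbb E_X[\Lambda^*(q_t-q_t^*)]+\mathbb E_X[(\Lambda^*-\Lambda)(\widehat q-q_t)].$$
By Lemma 15(i), both $|q_t-q_t^*|$ and $|\Lambda-\Lambda^*|/(\Lambda+\Lambda^*)$ are at most $\min\{1,\zeta\}$. Thus
$$(P+P^*)|\widehat q-\widehat q^{\,*}|\le3\,\mathbb E_X[(\Lambda+\Lambda^*)\min\{1,\zeta\}].$$
On $\{\zeta\le1\}$, we have $\Lambda+\Lambda^*\le4\Lambda^*$. The sum in the lemma is therefore at most
$$288\underbrace{\sum_\omega\frac{(\mathbb E_X[\Lambda^*\zeta])^2}{P^*}}_{I_1}+18\underbrace{\sum_\omega\frac{(\mathbb E_X[(\Lambda+\Lambda^*)\mathbf 1\{\zeta>1\}])^2}{P+P^*}}_{I_2}.$$
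Below, powers of $\ell$ are absorbed into $Ce^{-c\ell}$.

For $I_1$, let a bar denote conditional expectation given the cells of all the contexts. Lemma 15(ii) gives $\Lambda^*\le e\overline{\Lambda^*}$. Hence
$$\mathbb E_X[\Lambda^*\zeta]\le e\,\mathbb E_X[\overline{\Lambda^*}\zeta]=e\,\mathbb E_X[\Lambda^*\overline\zeta].$$
By Cauchy–Schwarz, $I_1\le e^2\sum_\omega\mathbb E_X[\Lambda^*\overline\zeta^{\,2}]$ and
$$\overline\zeta^{\,2}\le2\kappa^2\ell^6\sum_{i\ne i'}\overline f_{m,\ell}(X_i,X_{i'})^2.$$
Lemma 15(iii) now gives $I_1\le Ce^{-c\ell}\|\overline f_{m,\ell}\|^2$.

For $I_2$, write $J_\omega=\mathbb E_X[(\Lambda+\Lambda^*)\mathbf 1\{\zeta>1\}]$. The indicator is at most $\min\{1,\zeta^2\}$, so Lemma 15(iii) gives
$$\sum_\omega J_\omega\le Ce^{-c\ell}\min\{1,\|f_m\|^2\}.$$
Both likelihoods lie in $[\kappa^{-\ell}\varpi_\omega,\varpi_\omega]$. Hence
$$\frac{J_\omega}{P+P^*}\le\min\{1,\kappa^\ell\mathbb E_X\zeta^2\}\le\min\{1,4\kappa^{\ell+2}\ell^8\|f_m\|^2\}.$$
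Multiplying the last two bounds completes the proof. ∎

### B.5 Proof of Theorem 4

Let $\widehat p_t$ and $\widehat p_t^{\,*}$ be the conditional probabilities of $D(t)=1$ given $Y_1,\ldots,Y_{t-1}$ under the two laws. Both vanish on empty rounds, and arrivals have the same conditional law under both. The chain rule and the bound $D_{\rm KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le(p-q)^2/(q(1-q))$ give
$$D_{\rm KL}(P^\pi\|P^*)\le\kappa\sum_{t\ge1}\mathbb E(\widehat p_t-\widehat p_t^{\,*})^2.$$

The event $\{L_t=\ell\}$ is determined by the past record. On it, $\widehat p_t^{\,*}=\widehat q_\omega^{\,*}$, because the oracle starts afresh at each empty round. By Jensen's inequality, conditioning the learner's forecast also on $\mathcal H_{t-\ell}$ can only increase the mean squared difference on this event. We use Lemma 16 on $\mathcal G_t$ and the bound $1$ elsewhere. Summing over rounds gives
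$$D_{\rm KL}(P^\pi\|P^*)\le\kappa\sum_t\mathbb P(\mathcal G_t^c)+C\sum_{\ell\ge1}e^{-c\ell}\sum_{m\ge1}n_m\mathbb E\Big[\|\overline f_{m,\ell}\|^2+\min\{1,\|f_m\|^2,\kappa^\ell\|f_m\|^4\}\Big].$$

By Lemma 14, the first sum is at most $\sum_t\min\{1,CB^2/t^2\}\le CB$.

Let $\mathcal U$ range over products of two cells with positive mass. Lemma 13(ii) gives
$$\sum_mn_m\mathbb E\|\overline f_{m,\ell}\|^2=\sum_{\mathcal U}\frac1{\mathcal D^2(\mathcal U)}\sum_mn_m\mathbb E\Big(\int_{\mathcal U}f_m\,d\mathcal D^2\Big)^2\le C\ell^2B\log(eK).$$

Finally, put $y_m=CB/n_m$, with $C$ from Lemma 13(i). The remaining sum over $m$ is at most
$$\sum_mn_m\min\{1,y_m,\kappa^\ell y_m^2\}=CB\sum_m\min\{y_m^{-1},1,\kappa^\ell y_m\}\le CB(5+\ell\log_2\kappa).$$
Summing over $\ell$ gives $CB\log(eK)$, as claimed. ∎

### B.6 Proof of Corollary 5

For an event $\mathcal E$ with $P^*(\mathcal E)\le\delta$, data processing gives $P^\pi(\mathcal E)\log(1/\delta)\le D_{\rm KL}(P^\pi\|P^*)+\log2$. This proves (i).

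For (ii), let $\Phi=dP^\pi/dP^*$ and $\Phi_n=\mathbb E^*[\Phi\mid Y_1,\ldots,Y_n]$. Under $\Phi_nP^*$, the record after round $n$ is that of the oracle started from a random finite queue. By Assumption 2, this queue empties almost surely. The later empty rounds form a renewal sequence whose gaps have finite mean and equal $1$ with probability $1-\lambda$.

Two independent renewal sequences of this kind meet almost surely, and the two oracle queues can be run together from then on. Hence the laws of $(Y_i)_{i\ge t}$ under $\Phi_nP^*$ and $P^*$ have total variation distance tending to zero as $t\to\infty$. Since $\Phi_n\to\Phi$ in $L^1(P^*)$, the same holds for $P^\pi$ and $P^*$. Lemma 21 gives the coupling. ∎

### B.7 Proof of Theorem 6

For $i$ in epoch $m\ge1$, put $\overline g_i=\mathbb E\int f_m\,d\mathcal D^2$. Put $\overline g_i=0$ in epoch $0$. Lemma 13 gives
$$\overline g_i\le C\sqrt{B/i},\qquad\sum_i\overline g_i^{\,2}\le CB\log(eK),\qquad i\,\overline g_i^{\,2}\to0.\tag{6}$$
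The last claim holds because the terms of the series in Lemma 13(ii) tend to zero. By Lemma 15(i) and (iii),
$$\mathbb E[g_i\mathbf 1\{L_i=\ell\}\mathbf 1_{\mathcal G_i}]\le Ce^{-c\ell}\overline g_i.$$

Apply Lemma 20, using $Q(i)\le L_i\le i-1$. On $\mathcal G_i$, summing the last display over $\ell$ bounds the $i$th term by $Ce^{-c(t-i)}\overline g_i$. On $\mathcal G_i^c$, use $g_i\le1$ and Lemma 14. The indicator in Lemma 20 vanishes unless $i>ct/2$, so these events contribute at most $CB^2/t$ in total. Thus
$$R_t\le C\sum_{i<t}e^{-c(t-i)}\overline g_i+CB^2/t.$$
The uniform rate and the limit follow from (6), $t/i\le1+t-i$, and $B^2/t\le\sqrt{B/t}$ for $t\ge B^3$. The bound on the sum of squares follows from (6), Young's convolution inequality, and $\sum_{t\ge B^3}B^4/t^2\le2B$. ∎

## C Proofs of Theorem 7 and Proposition 9

**Lemma 17.** With one context, every algorithm satisfies $D_{\rm KL}(P_Q^\pi\|P_Q^*)\ge\frac12\sum_t(\mathbb Eg_t)^2$.

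*Proof.* Given the queue lengths through round $t$, the next increment has mean $\lambda-p^*\mathbf 1\{Q(t)>0\}$ under the oracle. Under the learner, its mean is larger by $\mathbb E[g_t\mid Q(1),\ldots,Q(t)]$. The increment lies in $[-1,1]$, so the total variation distance between its two conditional laws is at least half this difference. Apply the chain rule, Pinsker's inequality, and Jensen's inequality. ∎

### C.1 Proof of Theorem 7

Index both the servers $k$ and the instances $\alpha$ by $\{0\}\cup\{2^{-j}:1\le j\le K-1\}$. Set
$$\phi(k)=(k,k^2),\qquad\theta^\alpha=(2\alpha,-1).$$
The logit is $\alpha^2-(k-\alpha)^2\in[-1/4,1/4]$. Hence $p^*\ge1/2$, $\epsilon\ge1/2$, and $g_t\ge(k_t-\alpha)^2/5$ on nonempty rounds. Define
$$y_t^\alpha=\mathbb E^\alpha[(k_t-\alpha)^2\mathbf 1\{Q(t)>0\}],\qquad H=\max_\alpha\sum_t(y_t^\alpha)^2,\qquad G(T)=\sum_{t=2}^{T+1}y_t^0.$$
By Lemma 17, some instance has relative entropy at least $H/50$. We may assume $H<\infty$. The choice in round $2$ has the same law in all instances, so $y_2^0+y_2^{1/2}\ge1/32$. Thus $H\ge2^{-12}$.

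Fix $\alpha=2^{-j}$ and let $T_j=\lceil2^{14}16^jH\rceil$. Then $T_j\le2^{15}16^jH$ and $T_{j+1}\ge2T_j$. Consider the statistic
$$U=\frac1{T_j}\sum_{t=2}^{T_j+1}\mathbf 1\{A(t-1)=1,\ k_t\ge\alpha/2\}\in[0,1].$$
An arrival makes the next round nonempty. Markov's inequality and Cauchy–Schwarz therefore give
$$\mathbb E^0U\le\frac4{\alpha^2}\sqrt{H/T_j}\le\frac1{32},\qquad\mathbb E^\alpha U\ge\frac14-\frac1{32}.$$
By Pinsker's inequality, the full history through round $T_j+1$ has relative entropy at least $2(3/16)^2\ge1/16$ under instance $0$ with respect to instance $\alpha$.

On the other hand, Bernoulli laws with logits $z$ and $z'$ have relative entropy at most $(z-z')^2/8$. Here the logits differ by $2\alpha k_t$, so the chain rule bounds the same quantity by $\alpha^2G(T_j)/2$. Hence $G(T_j)\ge4^j/8$.

The discrete Hardy inequality now gives
$$4H\ge\sum_{T\ge1}\frac{G(T)^2}{T^2}\ge\sum_{j=1}^{K-1}G(T_j)^2\sum_{T_j\le T<2T_j}\frac1{T^2}\ge\sum_{j=1}^{K-1}\frac{G(T_j)^2}{2T_j}\ge\frac{K-1}{2^{22}H}.$$
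Therefore $H\ge2^{-12}\sqrt{K-1}$. ∎

### C.2 Proof of Proposition 9

Let the two features be the coordinate vectors. For large $T$, take $\theta^*=(\delta,0)$ with $\delta=(\log T)^{1/4}/\sqrt T$.

In this proof, $\widehat\theta_i$, $V_i$, and $\beta_i$ are those of WISE (Bae and Lee, 2026b, Section 4). Its estimator is (2) applied to all past attempts. Its radius is $\beta_i=(1+o(1))(\kappa/2)\sqrt{6\log T}$, uniformly over $i\in[T/8,T]$. The self-normalized bound in the proof of their Lemma 9 gives, with probability at least $1/2$,
$$\|\widehat\theta_i-\theta^*\|_{V_i}\le(1+o(1))(\kappa/2)\sqrt{2\log T}\quad\text{for all }i\le T.$$
Also, $\|\theta^*\|_{V_i}=o(\sqrt{\log T})$. On this event, $\|\widehat\theta_i\|_{V_i}\le2\beta_i/3$ throughout $[T/8,T]$.

In a round $t\in[T/2,T]$, WISE intersects only intervals with indices in $[T/8,t-1]$. Let $N_k$ count the attempts on server $k$ before round $t$, and put $z_k=\sqrt{\log T/(\kappa+N_k)}$. The intersection for server $k$ then contains $1/2$, and its width lies between $c_0\min\{1,z_k\}$ and $C_0z_k$. Neither server is eliminated. Since WISE selects the wider interval, it selects server $1$ only if $N_1\le C_0(N_2+\log T)$.

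With probability tending to one, at least $T/10$ rounds in $[T/2,T]$ follow an arrival and so are nonempty. Either half of them use server $2$, or the last inequality applies with $N_1\ge T/20-1$. In both cases server $2$ is used at least $c_0T$ times. Hence $\sum_{t\le T}\mathbb Eg_t\ge c_0T\delta$. By Lemma 17 and Cauchy–Schwarz, the relative entropy is at least $c_0T\delta^2=c_0\sqrt{\log T}$. ∎

## D Proof of Theorem 8

Write $|\cdot|$ for angular distance, and let $G_T^\alpha=\sum_{t\le T}|k_t-\alpha|^2\mathbf 1\{Q(t)>0\}$. In instance $\alpha$, we have $p^*=\mu(1)$ and $g_t\ge c_0|k_t-\alpha|^2$ on nonempty rounds. Let $\overline{\mathbb P}$ be the joint law of a uniform $\alpha$ and the learner's history. Every estimate below is uniform over algorithms.

We first show that, for $0<\delta\le1$,
$$\limsup_{T\to\infty}\overline{\mathbb P}(G_T^\alpha\le\delta\sqrt T)\le26\,\delta^{1/4}.\tag{7}$$
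Let $\mathcal E_\alpha$ be the set of histories through round $T$ with $G_T^\alpha\le\delta\sqrt T$ and at least $T/8$ attempts. For $0\le h\le T^{-1/4}$, let $\mathcal L_t$ be the likelihood ratio of instance $\alpha$ to instance $\alpha+h$ through round $t$. Let $\chi_t$ be the chi-square divergence between their outcome laws in round $t$. It is zero on empty rounds, and otherwise
$$\chi_t\le\big(\cos(k_t-\alpha)-\cos(k_t-\alpha-h)\big)^2\le2h^2|k_t-\alpha|^2+2h^4.$$
Under $\mathbb P^{\alpha+h}$, the process $\mathcal L_t^2/\prod_{i\le t}(1+\chi_i)$ is a martingale with mean one. On $\mathcal E_\alpha$, we have $\sum_{t\le T}\chi_t\le4$. Cauchy–Schwarz therefore gives
$$\mathbb P^\alpha(\mathcal E_\alpha)^2\le e^4\,\mathbb P^{\alpha+h}(\mathcal E_\alpha).$$

If a history belongs to both $\mathcal E_\alpha$ and $\mathcal E_{\alpha'}$, then $(T/8)|\alpha-\alpha'|^2\le4\delta\sqrt T$. Thus each history belongs to $\mathcal E_\alpha$ for a set of angles of length at most $12\sqrt\delta\,T^{-1/4}$. Average the last display over uniform $\alpha$ and uniform $h\in[0,T^{-1/4}]$, changing variables to $\alpha+h$ on the right. With Jensen's inequality, this gives $\overline{\mathbb P}(\mathcal E_\alpha)^2\le12e^4\sqrt\delta$.

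The number of attempts is at least the number of arrivals before round $T$. It therefore exceeds $T/8$ with probability tending to one, which proves (7).

Now consider the following statistic of the queue lengths:
$$\Gamma_n=\sum_{t\le n}t^{-1/2}\big(Q(t+1)-Q(t)-\lambda+\mu(1)\mathbf 1\{Q(t)>0\}\big).$$
Under the oracle, it is a centered martingale with variance at most $1+\log n$. Under the learner, it is a centered martingale with the same variance bound, plus
$$\sum_{t\le n}t^{-1/2}g_t\ge c_0\sum_{T\le n}T^{-3/2}G_T^\alpha\ge c_0\delta\sum_{T\le n}\frac{\mathbf 1\{G_T^\alpha>\delta\sqrt T\}}T.$$
The first inequality uses $\sum_{T\ge t}T^{-3/2}\le3t^{-1/2}$. By (7) and Markov's inequality, the last sum is at least $\frac12\log n$ with $\overline{\mathbb P}$-probability at least $1-52\delta^{1/4}-o(1)$.

Since $\delta$ is arbitrary, the event $\{\Gamma_n>(\log n)^{3/4}\}$ has probability tending to one under $\overline{\mathbb P}$. By Chebyshev's inequality, its probability tends to zero under the oracle. Choose a subsequence along which both error probabilities are summable for all algorithms. Let $\mathcal E$ be the event that the inequality holds eventually along this subsequence. The Borel–Cantelli lemma gives $P_Q^*(\mathcal E)=0$ and $\overline{\mathbb P}(\mathcal E)=1$. Hence $P_Q^\pi(\mathcal E)=1$ for almost every $\alpha$. ∎

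## E Auxiliary Lemmas

**Lemma 18 (Bae and Lee, 2026b, Lemma 20).** Under Assumption 1, for every data set, the estimator (2) satisfies
$$\|\widehat\theta-\theta^*\|_V\le\kappa\Big\|\sum_i\big(o_i-\mu(\langle\psi_i,\theta^*\rangle)\big)\psi_i\Big\|_{V^{-1}}+\sqrt\kappa S.$$

**Lemma 19 (Hardy's inequalities).** For a nonnegative function $h$ and a nonnegative sequence $(y_t)$,
$$\int_0^\infty\Big(\frac1y\int_0^yh\Big)^2dy\le4\int_0^\infty h^2,\qquad\sum_{T\ge1}\Big(\frac1T\sum_{t\le T}y_t\Big)^2\le4\sum_{t\ge1}y_t^2.$$

**Lemma 20 (Bae, Kang, and Lee, 2026; Bae and Lee, 2026b, Lemmas 16 and 17).** Under Assumptions 1 and 2, every policy satisfies, with $c=\epsilon^2/(128\kappa^2)$,
$$R_t\le\sum_{i<t}\mathbb E\Big[g_i\big(\mathbf 1\{Q(i)+1>c(t-i)\}+e^{-c(t-i)}\big)\Big].$$
The cited statements use a workload $W(i)\le Q(i)$ in place of $Q(i)$, and their proofs do not depend on the learner's rule. We use this lemma only for Theorem 6.

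**Lemma 21 (Goldstein, 1979).** Let $(Y_t)$ and $(Y_t')$ be random sequences in a countable set. Suppose that the total variation distance between the laws of $(Y_i)_{i\ge t}$ and $(Y_i')_{i\ge t}$ tends to zero. Then the sequences can be coupled so that, almost surely, $Y_t=Y_t'$ for all sufficiently large $t$.
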